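\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\tht}{\theta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\teta}{\tilde\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}

\title{Lower bounds for marginal posteriors\\ in Gaussian partial linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian partial linear regression when the nuisance function and the conditional mean of the covariate range over a compact, convex, symmetric class $H$ of continuous functions with $L_2$-entropy rate $\ep_n$. For an arbitrary non-random sequence of priors on $\RR\times H$, root-$n$ contraction of the marginal posterior at all parameter values forces $\ep_n=O(n^{-1/4})$, and a uniform Bernstein--von~Mises limit forces $\ep_n=o(n^{-1/4})$. More generally, a marginal rate $r_n$ with $\sqrt n\,r_n$ non-decreasing forces $\ep_n^2=O(r_n)$. If $H$ has entropy of order $\ep^{-p}$ and the truth lies in a smaller multiple of $H$, we construct $n$-dependent priors that give the Bernstein--von~Mises limit for $p<2$ and attain the bound up to a factor $\log n$ for $p\geq2$. For H\"older balls on $[0,1]$ with uniform design, the limit is attainable by priors on the model if and only if the smoothness $\alpha$ exceeds $1/2$, although efficient estimators exist for $\alpha>1/4$. For $\alpha<1/2$ the best marginal rate is exactly $n^{-2\alpha/(2\alpha+1)}$. So the threshold in Kleijn (2013) cannot be lowered. We also show that the conditioned Gaussian priors proposed there fail for $1/2<\alpha<1$.
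\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $X_1,X_2,\ldots$ are independent copies of $X=(Y,U,V)$, where
\begin{equation}\label{eq:model}
  Y=\tht\,U+\eta(V)+e,\qquad U=m(V)+W.
\end{equation}
Here $V$ has law $Q$, the variables $e$ and $W$ are standard normal, and the three are independent. The coefficient $\tht\in\RR$ is the parameter of interest. The nuisance function $\eta$ and the conditional mean $m$ are unknown elements of a class $H$. A prior $\Pi_n$ on $\RR\times H$ has the posterior
\begin{equation}\label{eq:post}
  d\Pi_n(\tht,\eta\,|\,X_1,\ldots,X_n)\propto e^{\ell_n(\tht,\eta)}\,d\Pi_n(\tht,\eta),
\end{equation}
with $\ell_n(\tht,\eta)=-\frac12\sum_{i=1}^n(Y_i-\tht U_i-\eta(V_i))^2$. The same posterior arises if $m$ receives a prior of its own, independent of $(\tht,\eta)$. The efficient score for $\tht$ is $We$, so the Bernstein--von~Mises limit takes the form
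\begin{equation}\label{eq:bvm}
  \sup_A\Bigl|\,\Pi_n\bigl(\sqrt n(\tht-\tht_0)\in A\bigm|X_1,\ldots,X_n\bigr)-N_{\Delta_n,1}(A)\Bigr|\to0
\end{equation}
in probability, where $\Delta_n=n^{-1/2}\sum_{i=1}^nW_ie_i$.

Kleijn (2013) \cite{Kleijn13}, building on Bickel and Kleijn (2012) \cite{BK12}, formulates a ``rate-free'' theorem for limits of this kind, in which no convergence rate for the nuisance is prescribed. He identifies contraction of the marginal posterior at rate $n^{-1/2}$ as its most demanding condition. In partial linear regression he assumes that $\eta_0$ and $m$ lie in a Donsker class, for instance a H\"older ball of smoothness $\alpha>1/2$, and he suggests that a restriction of Donsker type is needed to control semiparametric bias (\cite{Kleijn13}, subsections~6.2 and~7.2). Point estimation needs less: efficient estimators exist for all $\alpha>1/4$ \cite{DN94,WBC11}. One may therefore ask whether a better prior on the model would remove the restriction.

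We show that no such prior exists. Let $H$ be compact, convex and symmetric, with $L_2(Q)$-covering numbers $N(\ep)$ and entropy rate
\begin{equation}\label{eq:epn}
  \ep_n=\inf\{\ep>0:\log N(\ep)\leq n\ep^2\}.
\end{equation}
If $\log N(\ep)\asymp\ep^{-p}$, then $\ep_n\asymp n^{-1/(2+p)}$ is the minimax rate for $\eta$ \cite{YB99}. We admit every non-random sequence of priors on $\RR\times H$, with no assumption of product form, thickness or prior mass. The results are as follows.
\begin{itemize}
\item[(a)] If $\sqrt n\,r_n$ is non-decreasing and $\ep_n^2/r_n$ is unbounded, the marginal posterior fails to contract at rate $r_n$ for a residual set of $(\tht_0,\eta_0,m)$ (theorem~\ref{thm:lower}). So the marginal condition of the rate-free theorem, imposed at all parameter values, contains the requirement $\ep_n=O(n^{-1/4})$.
\item[(b)] If (\ref{eq:bvm}) holds uniformly, then $\log N(\ep)=o(\ep^{-2})$ (theorem~\ref{thm:uniform}). This is the entropy bound that Sudakov's inequality imposes on a Donsker class.
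\item[(c)] If $\log N(\ep)=O(\ep^{-p})$ and the true functions lie in $cH$ for some $c<1$, there are $n$-dependent priors on $\RR\times H$ that give (\ref{eq:bvm}) when $p<2$ and the marginal rate $n^{-2/(2+p)}\log n$ when $p\geq2$ (theorem~\ref{thm:upper}).
\item[(d)] For H\"older balls on $[0,1]$ with uniform design there is no gap. The limit (\ref{eq:bvm}) is attainable exactly when $\alpha>1/2$. At $\alpha=1/2$ the rate $n^{-1/2}$ is still attainable, and below it the optimal rate is $n^{-2\alpha/(2\alpha+1)}$ (corollary~\ref{cor:holder}).
\end{itemize}
The construction in (c) cannot be replaced by the sufficiency statements for partial linear regression in \cite{Kleijn13,BK12}, because these do not hold as stated. For $1/2<\alpha<1$, every conditioned integrated Brownian motion prior admitted there fails to give the rate $n^{-1/2}$ (theorem~\ref{thm:ibm}).

Sufficient conditions for semiparametric Bernstein--von~Mises limits are given by Castillo (2012) \cite{Castillo12a}, Castillo and Rousseau (2015) \cite{CR15} and Rosa (2026) \cite{Rosa26}. For the partial linear model, Yang, Cheng and Dunson (2015) \cite{YCD15} reduce bias by putting an estimate of $m$ into the prior. Walker \cite{Walker} models $m$ jointly with the regression function and assumes a nuisance rate $o(n^{-1/4})$. Both of these approaches tie the prior for $\eta$ to $m$ and so fall outside (\ref{eq:post}). Bias has been exhibited for particular procedures: by Rice (1986) \cite{Rice86} for splines, by Castillo (2012) \cite{Castillo12b} for Gaussian priors and by Rivoirard and Rousseau (2012) \cite{RR12} for sieve priors.

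The closest work is that of Ritov, Bickel, Gamst and Kleijn (2014) \cite{RBGK14}, which continues Robins and Ritov (1997) \cite{RR97} and Bickel and Ritov (2003) \cite{BR03}. For white noise over a hyperrectangle, they show that any posterior mean is biased in coordinates whose range is below the noise level, and they deduce that some bounded linear functionals are estimated too slowly. They also argue by example that prior independence of $\eta$ and $m$ is harmful in partial linear regression. Their shrinkage mechanism is the starting point of section~\ref{sec:bias}; related bias--variance bounds are due to Derumigny and Schmidt-Hieber (2023) \cite{DSH23}. We know of no earlier bound on the marginal posterior rate that covers all priors on a general convex class, nor of a matching construction.

Section~\ref{sec:marginal} turns marginal contraction into an inequality for posterior draws of $\eta$. Section~\ref{sec:nuisance} deduces that the nuisance posterior contracts, whatever the prior. Section~\ref{sec:bias} shows that such contraction produces a bias of order $\ep_n^2$. Section~\ref{sec:priors} constructs priors with small bias. H\"older balls and integrated Brownian motion serve as running examples. The main results are assembled in section~\ref{sec:main}, and three auxiliary lemmas are proved in section~\ref{sec:proofs}.

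\subsection*{Notation and conventions}

The variable $V$ takes values in a compact metric space $\mathcal V$ on which $Q$ has full support. The class $H\neq\{0\}$ is a compact, convex, symmetric subset of $C(\mathcal V)$, bounded by $B$ in the uniform norm, with gauge $\|h\|_H=\inf\{s>0:h\in sH\}$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L_2(Q)$. Their empirical versions $\ip\cdot\cdot_n$ and $\|\cdot\|_n$ are also applied to $Y,U,W$ and $e$. Coverings are by closed balls centred in $H$. Thus $\log N(\ep)\leq n\ep^2$ for $\ep>\ep_n$, and $\log N(\ep)>n\ep^2$ for $\ep<\ep_n$.

True parameters are denoted $t=(\tht_0,\eta_0,m)$ and range over the compact sets
\[
  T_c=[-c,c]\times cH\times cH,\qquad T_c^0=\{t\in T_c:Qm=0\},\qquad 0<c\leq1 .
\]
A \emph{box} is a set $t_*+T_a\subset T_1$, where $t_*=(\tht_*,\eta_*,m_*)$. We write $(\tth,\teta)$ for a draw from the posterior and $P_t$ for the joint law of the sample and the draw. So $P_t(\tth\in A)$ is the expected posterior mass of $A$. The expectation of the left side of (\ref{eq:bvm}) is $\TV_n(t)$.

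The marginal posterior \emph{contracts at rate} $r_n$ at $t$ if $\tth-\tht_0=O_{P_t}(r_n)$. It \emph{misses the rate} $r_n$ at $t$ if
\[
  \liminf_{n\to\infty}P_t\bigl(|\tth-\tht_0|\leq Mr_n\bigr)\leq\tfrac12\quad\text{for every }M>0,
\]
which rules out contraction. Unless stated otherwise, $C$ denotes constants that depend only on $B$. Since $e^x\leq1+2x$ on $[0,1]$,
\begin{equation}\label{eq:norms}
  \E\exp(n\|f\|_n^2)\leq\exp(2n\|f\|^2)\quad\text{whenever }\|f\|_\infty\leq1 .
\end{equation}

\section{Consequences of marginal contraction}\label{sec:marginal}

\subsection{Uniformity over boxes}

The lower bounds are derived from the following condition: for some $\kappa>0$ and $n_0$,
\begin{equation}\label{eq:box}
  P_t\bigl(|\tth-\tht_0|\leq r_n\bigr)\geq\tfrac12+\kappa
  \quad\text{for all }t\in t_*+T_a\text{ and }n\geq n_0 .
\end{equation}
Pointwise statements reduce to it by a category argument, a device used in Bayesian asymptotics since Freedman (1965) \cite{Freedman65}.

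\begin{lemma}\label{lem:baire}
Suppose that the set of $t\in T_c$ at which the rate $r_n$ is missed is not residual in $T_c$. Then (\ref{eq:box}) holds on some box $t_*+T_a\subset T_c$, with $Mr_n$ in place of $r_n$, for some $M\geq2$. The same is true for $T_c^0$, with $t_*\in T_c^0$ and with $t$ restricted to $t_*+T_a^0$.
\end{lemma}

\begin{proof}
Let $T$ be $T_c$ or $T_c^0$. For fixed $n$, the law of $\tth$ depends continuously on $t$ in total variation. Hence $t\mapsto P_t(|\tth-\tht_0|\leq Mr_n)$ is upper semicontinuous. The set where the rate is not missed is therefore the union, over integers $M\geq2$ and $j,n_0\geq1$, of the closed sets
\[
  \bigl\{t\in T:P_t(|\tth-\tht_0|\leq Mr_n)\geq\tfrac12+\tfrac1j\text{ for all }n\geq n_0\bigr\}.
\]
The union is not meagre, so one of these sets has an interior point $t^\circ$ relative to $T$. That set contains $(1-s)t^\circ+sT$ for small $s>0$. Take $t_*=(1-s)t^\circ$ and $a=sc$.
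\end{proof}

\subsection{Comparison of two posteriors}

Let $\omega$ and $\omega'$ be independent draws from the posteriors that one prior gives for two log-likelihoods $\ell$ and $\ell'$, and put $\Lambda=\ell'-\ell$. The law of $(\omega',\omega)$ has density $e^{\Lambda(\omega)-\Lambda(\omega')}$ with respect to that of $(\omega,\omega')$. (This is the swap ratio of Metropolis-coupled chains \cite{Geyer91}.) By Markov's inequality,
\begin{equation}\label{eq:swap}
  \Pr\bigl(\Lambda(\omega)-\Lambda(\omega')>x\bigr)\leq e^{-x}.
\end{equation}
The prior does not appear in this bound. We apply it to two samples whose residuals almost coincide at one value of $\tht$.

\begin{lemma}[Score inequality]\label{lem:score}
Let $0<2r\leq\delta\leq1$. Suppose that
\[
  t=(\tht_0,\eta_0,m)\quad\text{and}\quad t'=(\tht_0',\eta_0',m')=(\tht_0+\delta,\ \eta_0-\delta m,\ m+g)
\]
lie in $T_1$. There is a coupling of $P_t$ and $P_{t'}$, with common $V_1,\ldots,V_n$, such that outside an event of probability at most $C/(n\delta^2)$, the inequalities $|\tth-\tht_0|\leq r$ and $|\tth'-\tht_0'|\leq r$ imply
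\begin{equation}\label{eq:score}
  \ip g{\teta-\eta_0}_n\leq C\delta+\frac{2r}{\delta}\,\|g\|_n\,\|\teta'-\eta_0'\|_n .
\end{equation}
\end{lemma}

\begin{proof}
Generate the second sample from the independent standard normal variables
\[
  e'=\frac{e-\delta W}{\sqrt{1+\delta^2}},\qquad W'=\frac{W+\delta e}{\sqrt{1+\delta^2}},
\]
and draw from the two posteriors independently. With $\tau=\tht-\tht_0'$, the residuals $Z=Y-\tht U-\eta$ and $Z'=Y'-\tht U'-\eta$ are
\[
  Z=\eta_0'-\eta+\sqrt{1+\delta^2}\,e'-\tau U,\qquad Z'=\eta_0'-\eta+e'-\tau U' .
\]
Outside an event of probability $C/(n\delta^2)$ we have $\|e\|_n\leq2$, $\|W\|_n\leq2$ and $|\ip ge_n|\leq\delta$. Then $\|W'-W\|_n\leq C\delta$, and for $|\tau|\leq2\delta$,
\[
  \|Z'-Z+\tau g\|_n\leq C\delta^2,\qquad\|Z-(\eta_0-\eta+e)\|_n\leq C\delta .
\]
Since $\Lambda/n=-\ip{Z'-Z}Z_n-\frac12\|Z'-Z\|_n^2$ and $\|\eta\|_n$ is bounded, this gives
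\[
  \bigl|\,\Lambda(\tht,\eta)/n+\tau\ip g{\eta-\eta_0}_n\bigr|\leq C\delta^2\qquad(|\tau|\leq2\delta).
\]
Use (\ref{eq:swap}) with $x=n\delta^2$. The first draw has $-\tau\in[\delta/2,3\delta/2]$ and the second has $|\tau|\leq r$. So, outside a further event of probability $e^{-n\delta^2}$,
\[
  (\tht_0'-\tth)\,\ip g{\teta-\eta_0}_n\leq C\delta^2+r\,|\ip g{\teta'-\eta_0}_n| .
\]
Replacing $\eta_0$ by $\eta_0'$ on the right costs at most $C\delta^2$. Now divide by $\tht_0'-\tth\geq\delta/2$.
\end{proof}

If $t$ and $t'$ lie in a box that satisfies (\ref{eq:box}) and $r=r_n$, the two premises of (\ref{eq:score}) hold together with probability at least $2\kappa$.

\section{Posterior concentration for the nuisance}\label{sec:nuisance}

\subsection{Concentration without a prior mass condition}

For $x\in H$, let $L_x(\eta)=\exp\bigl(n\ip e{\eta-x}_n-\frac n2\|\eta-x\|_n^2\bigr)$. This is the likelihood ratio when $\tht_0$ is known and $\eta_0=x$. Given $\rho\in(\ep_n,1]$, partition $H$ into at most $e^{n\rho^2}$ measurable cells $H_j$, each within $L_2(Q)$-distance $\rho$ of a point $h_j\in H$. The integrated likelihood of a cell is nearly deterministic.

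\begin{lemma}\label{lem:cells}
There is a constant $A=A(B)$ with the following property. Let $\mu$ be a probability measure on $H$, let $x\in H$ and put $d_j=\|h_j-x\|$. With probability at least $1-6e^{-n\rho^2}$, for all $j$,
\begin{align}
  |\ip e{h_j-x}_n|+\bigl|\|h_j-x\|_n^2-d_j^2\bigr|&\leq A\rho(d_j+\rho),\label{eq:centre}\\
  \int_{H_j}L_x\,d\mu&\geq\mu(H_j)\,e^{-nd_j^2/2-An\rho(d_j+\rho)},\label{eq:celllow}\\
  \int_{H_j}e^{n\rho\|\eta-x\|_n}L_x\,d\mu&\leq\mu(H_j)\,e^{-nd_j^2/2+An\rho(d_j+\rho)}.\label{eq:cellup}
\end{align}
\end{lemma}

\begin{proof}
This is deferred to section~\ref{sec:proofs}.
\end{proof}

If the posterior favours a cell far from $\eta_0$, it will overshoot when the truth is moved a little towards that cell. Lemma~\ref{lem:score} forbids such an overshoot, which leads to the next theorem.

\begin{theorem}[Marginal rates force nuisance rates]\label{thm:nuisance}
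Assume (\ref{eq:box}). There are constants $K_0=K_0(B,\kappa)$ and $K_1=K_1(B,a)$ such that, along any sequence of sample sizes and for any $\rho_n\to0$ with $\rho_n>\ep_n$ and $\rho_n^2\geq K_0(r_n+n^{-1/2})$,
\[
  \sup_{t\in t_*+T_{a/2}}P_t\bigl(|\tth-\tht_0|\leq r_n,\ \|\teta-\eta_0\|_n>K_1\rho_n\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
Write $r,\rho$ for $r_n,\rho_n$ and take $K_0\geq2$. Note that $n\rho^2\to\infty$. All $o(1)$-terms below are uniform over the box.

\emph{Step 1: the favoured cell.} For $|\tht_0-\tht_*|\leq a$, let $\mu_{\tht_0}$ be the prior law of $\eta$ given $|\tht-\tht_0|\leq r$. The conditioning event has positive mass by (\ref{eq:box}). When $\|e\|_n,\|W\|_n\leq2$ and $|\tht-\tht_0|\leq r$, we have $|\ell_n(\tht,\eta)-\ell_n(\tht_0,\eta)|\leq Cnr\leq Cn\rho^2$. So, for every measurable $G\subset H$,
\begin{equation}\label{eq:window}
  \Pi_n\bigl(|\tht-\tht_0|\leq r,\ \eta\in G\bigm|X_1,\ldots,X_n\bigr)
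  \leq e^{Cn\rho^2}\,\frac{\int_GL_{\eta_0}\,d\mu_{\tht_0}}{\int L_{\eta_0}\,d\mu_{\tht_0}} .
\end{equation}
Given $(\tht_0,x)$, choose $j$ to maximize $\mu_{\tht_0}(H_j)\exp(-nd_j^2/2+An\rho d_j)$, and put $R=R(\tht_0,x)=d_j+\rho$. This number is not random. Summing (\ref{eq:cellup}) over the cells gives
\begin{equation}\label{eq:evidence}
  \int e^{n\rho\|\eta-x\|_n}L_x\,d\mu_{\tht_0}\leq\mu_{\tht_0}(H_j)\,e^{-nd_j^2/2+(A+1)n\rho R}
\end{equation}
with probability $1-o(1)$. Together with (\ref{eq:celllow}), (\ref{eq:window}) and Markov's inequality, this shows that
\begin{equation}\label{eq:radius}
  P_t\bigl(|\tth-\tht_0|\leq r,\ \|\teta-\eta_0\|_n>CR(\tht_0,\eta_0)\bigr)=o(1).
\end{equation}

It remains to bound $R$. Let $w(\tht_0,x)=a-\max\{|\tht_0-\tht_*|,\|x-\eta_*\|_H\}$, and let $S$ be the supremum of $wR$ over $\{w\geq0\}$. It is finite, because $w\leq1$ and $R\leq2B+1$. Since $w\geq a/2$ on the smaller box, it suffices to show that $S\leq K_2\rho$ for large $n$, with $K_2=K_2(B)$.

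\emph{Step 2: overshoot.} Suppose that $S>K_2\rho$, and choose $(\tht_0,x)$ with $wR\geq S/2$. Let $h=h_j$ and $d=d_j$ belong to its favoured cell. For $K_2$ large we have $d\geq R/2$ and $\rho^2\leq w/4$. Put
\[
  s=w/8,\qquad g=s(h-x),\qquad y=x+g,\qquad t=(\tht_0,y,m_*).
\]
Then $\|g\|_H\leq w/4$, so $t$ is in the box. For every $\eta$,
\[
  \log L_y(\eta)-\log L_x(\eta)=n\bigl(\ip g{\eta-y}_n+\tfrac12\|g\|_n^2-\ip eg_n\bigr).
\]
Let $G=\{\eta:\ip g{\eta-y}_n\leq sd^2/2\}$. By (\ref{eq:centre}) and (\ref{eq:evidence}), with probability $1-o(1)$,
\[
  \int_GL_y\,d\mu_{\tht_0}\leq\mu_{\tht_0}(H_j)\exp\bigl(-\tfrac n2(1-s-s^2)d^2+Cn\rho R\bigr).
\]
Since $\|h-y\|=(1-s)d$, inequality (\ref{eq:celllow}) at $y$ gives
\[
  \int L_y\,d\mu_{\tht_0}\geq\mu_{\tht_0}(H_j)\exp\bigl(-\tfrac n2(1-s)^2d^2-An\rho R\bigr).
\]
As $s\leq1/8$, the ratio is at most $\exp(-nsd^2/4+Cn\rho R)$. Moreover $sd^2\geq wR^2/32\geq K_2\rho R/64$. For $K_2$ large, (\ref{eq:window}) therefore yields
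\begin{equation}\label{eq:overshoot}
  P_t\bigl(|\tth-\tht_0|\leq r,\ \ip g{\teta-y}_n\leq sd^2/2\bigr)=o(1).
\end{equation}

\emph{Step 3: comparison.} Apply lemma~\ref{lem:score} with $\delta=\rho^2$, so that $t'=(\tht_0+\delta,y-\delta m_*,m_*+g)$. This point is in the box, and the weight of its first two coordinates is at least $w/2$. Hence $R(\tht_0+\delta,y-\delta m_*)\leq2S/w\leq4R$. By (\ref{eq:centre}), $\|g\|_n\leq CsR$ with probability $1-o(1)$. Now combine (\ref{eq:score}), (\ref{eq:overshoot}), and (\ref{eq:radius}) at $t'$. On an event of probability at least $2\kappa-C/K_0^2-o(1)$,
\[
  \frac{sR^2}8\leq\frac{sd^2}2\leq C\rho^2+\frac C{K_0}\,sR^2 .
\]
For $K_0$ and $n$ large this event is not empty, and the last term can be absorbed on the left. Then $(wR)^2\leq8sR^2\leq C\rho^2$. This contradicts $wR>K_2\rho/2$ if $K_2$ is large.
\end{proof}

\subsection{Concentration under a prior mass condition}

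For specific priors we use the following form of the argument of Ghosal, Ghosh and van~der~Vaart (2000) \cite{GGV00}. The truth $t\in T_1$ may vary with $n$.

\begin{lemma}\label{lem:mass}
Let $\Pi_n$ be priors on $[-2,2]\times H$, let $\rho_n=n^{-\zeta}$ with $0<\zeta<1/2$, and suppose that $A_n=\{|\tht-\tht_0|\leq\rho_n,\ \|\eta-\eta_0\|\leq2\rho_n\}$ has positive prior mass.
\begin{itemize}
\item[(i)] There is a constant $C_1=C_1(B)$ with the following property. If $E_n(\tht,\eta)$ are jointly measurable events determined by $(V_i,W_i)_{i\leq n}$, and
\[
  \int\Pr\bigl(E_n(\tht,\eta)\bigr)\,d\Pi_n\leq e^{-C_1n\rho_n^2}\,\Pi_n(A_n),
\]
then $P_t(E_n(\tth,\teta))\to0$.
\item[(ii)] If $\Pi_n(A_n)\geq e^{-Ln\rho_n^2}$ and $\log N(\rho_n)\leq Ln\rho_n^2$, then for some $L'=L'(B,L)$, with probability tending to one,
\[
  |\tth-\tht_0|+\|\teta-\eta_0\|+\|\teta-\eta_0\|_n\leq L'\rho_n,\qquad|\ip W{\teta-\eta_0}_n|\leq L'\rho_n^2 .
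\]
\end{itemize}
\end{lemma}

\begin{proof}
This is deferred to section~\ref{sec:proofs}.
\end{proof}

\subsection{Application in examples}\label{sub:exone}

\begin{example}[H\"older balls]
Let $Q$ be uniform on $[0,1]$, let $0<\alpha\leq1$, and put
\begin{equation}\label{eq:holder}
  H=\bigl\{h:\|h\|_\infty\leq B,\ |h(u)-h(v)|\leq B|u-v|^\alpha\text{ for all }u,v\bigr\}.
\end{equation}
It is classical that $\log N(\ep)\asymp\ep^{-1/\alpha}$ as $\ep\to0$ (see \cite{YB99}), so $\ep_n\asymp n^{-\alpha/(2\alpha+1)}$.

Piecewise linear interpolation at the points $i/d$ maps $H$ into itself, with uniform error at most $Bd^{-\alpha}$. Indeed, the interpolant is $v\mapsto\E\,h(\lfloor dv+\zeta\rfloor/d)$ with $\zeta$ uniform on $[0,1)$. For $u<v$, the difference $\lfloor dv+\zeta\rfloor-\lfloor du+\zeta\rfloor$ is non-negative with mean $d(v-u)$, and Jensen's inequality gives the H\"older bound.
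\end{example}

\begin{example}[Integrated Brownian motion]
Take $1/2<\alpha<1$ in (\ref{eq:holder}) and an integer $k\geq1$. Let $\Pi^k$ be the law of $k$-fold integrated Brownian motion plus $\sum_{i\leq k}Z_iv^i/i!$, with independent standard normal $Z_i$. Let $\Pi^k_{\alpha,B}$ be $\Pi^k$ conditioned on $H$. Every multiple of $H$ has positive $\Pi^k$-mass, because $\Pi^k$ is a centred Gaussian measure on $C^1[0,1]$. We use the product of $\Pi^k_{\alpha,B}$ with the uniform prior on $(-2,2)$, and show that lemma~\ref{lem:mass}(ii) applies uniformly on $T_c$, for $c<1$, with
\[
  \rho_n=n^{-\alpha/(2k+2)} .
\]

First, $\log N(\rho_n/2)\lesssim n^{1/(2k+2)}\leq n\rho_n^2$. Let $G=\{h\in(1-c)H:\|h\|\leq\rho_n\}$. The set $\frac12(1-c)H$ is covered by $N(\rho_n/2)$ translates of $G$. By Anderson's inequality none of them has more mass than $G$, so $-\log\Pi^k(G)\lesssim n\rho_n^2$.

Next, extend $\eta_0\in cH$ by constants and convolve it with a smooth, compactly supported probability kernel of bandwidth $\sigma$. The result $\eta_\sigma$ lies in $cH$, with $\|\eta_\sigma-\eta_0\|_\infty\lesssim\sigma^\alpha$ and $\|\eta_\sigma^{(i)}\|_\infty\lesssim\sigma^{\alpha-i}$ for $1\leq i\leq k+1$. For symmetric $G$, the Cameron--Martin formula gives (see \cite{VZ08})
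\[
  \Pi^k(\eta_\sigma+G)\geq\Pi^k(G)\exp\Bigl(-\tfrac12\sum_{i\leq k}\eta_\sigma^{(i)}(0)^2-\tfrac12\|\eta_\sigma^{(k+1)}\|^2\Bigr).
\]
Let $\sigma$ be a small multiple of $n^{-1/(2k+2)}$. Then the exponent is $O(n\rho_n^2)$, and $\eta_\sigma+G\subset\{\eta\in H:\|\eta-\eta_0\|\leq2\rho_n\}$, as required.
\end{example}

\section{Semiparametric bias}\label{sec:bias}

\subsection{Perturbations that estimators cannot follow}

A general convex class need not contain a large hypercube. We replace random signs by a sub-Gaussian random function extracted from a packing. In this subsection, $\nu\to\infty$ runs through a sequence of integers such that $\nu\ep_\nu^2\to\infty$ and, for every fixed $q\in(0,1)$,
\begin{equation}\label{eq:regular}
  \sqrt n\,\ep_n^2\leq2\sqrt\nu\,\ep_\nu^2\quad\text{for }n=\lfloor q\nu\rfloor\text{ and all large }\nu .
\end{equation}

\begin{lemma}\label{lem:xi}
For large $\nu$ there is a random function $\xi_\nu\in2H$, taking finitely many values, such that $\|\xi_\nu\|\leq18\ep_\nu$ and
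\begin{equation}\label{eq:subg}
  \E\,e^{\ip{\xi_\nu}z}\leq e^{1296\|z\|^2/\nu}\quad\text{for all }z\in L_2(Q).
\end{equation}
Moreover $\Pr(\|\xi_\nu\|>\ep_\nu/4)\to1$ and $\max\|\xi_\nu\|_\infty\to0$.
\end{lemma}

\begin{proof}
Write $\ep=\ep_\nu$. A maximal subset of $H$ with mutual distances above $\ep/2$ has at least $N(\ep/2)\geq e^{\nu\ep^2/4}$ points. Let $n=\lfloor\nu/576\rfloor$ and $R^2=3\ep^2\sqrt{\nu/n}$. For large $\nu$ we have $\ep_n<R\leq9\ep$ by (\ref{eq:regular}), so
\[
  \log N(9\ep)\leq nR^2\leq\nu\ep^2/8 .
\]
Hence the separated set has a subset $F$ of diameter at most $18\ep$ with $|F|\geq e^{\nu\ep^2/8}$.

Put $\lambda=\nu/5184$ and $\Phi(x)=\sum_{f\in F}e^{-\lambda\|f-x\|^2}$. Projection onto the convex hull of $F$ does not decrease $\Phi$. So $\Phi$ attains its maximum over $L_2(Q)$ at a point $x_0$ of that hull, and $\Phi(x_0)\geq e^{\nu\ep^2/16}$. Let $\xi_\nu=f-x_0$ with probability $e^{-\lambda\|f-x_0\|^2}/\Phi(x_0)$. As for discrete Gaussian measures on lattices \cite{Ban93}, completing the square gives
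\[
  \E\,e^{2\lambda\ip{\xi_\nu}z}=e^{\lambda\|z\|^2}\,\Phi(x_0+z)/\Phi(x_0)\leq e^{\lambda\|z\|^2},
\]
which is (\ref{eq:subg}). At most one $f\in F$ is within $\ep/4$ of $x_0$, and its probability is at most $1/\Phi(x_0)\to0$. Finally, the uniform and $L_2(Q)$ topologies agree on the compact set $2H$, because $Q$ has full support. This gives the last assertion.
\end{proof}

At a sample size that is a small fraction of $\nu$, an estimator with error of the order of the entropy rate recovers only part of $\xi_\nu$.

\begin{lemma}\label{lem:follow}
Given $K>0$ and $0<b\leq1/2$, there is a $q\in(0,1)$ with the following property. Put $n=\lfloor q\nu\rfloor$, $\rho=2q^{-1/4}\ep_\nu$ and $g=b\xi_\nu$. Fix $(\tht_0,x,m)$ and let $\eta_0=x+g$. Given $g$, generate $n$ observations under $(\tht_0,\eta_0,m)$, or under $(\tht_0,\eta_0,m+g)$. Then every randomized estimator $\teta$ satisfies
\[
  \Pr\bigl(\|\teta-\eta_0\|_n\leq K\rho,\ \ip g{\eta_0-\teta}_n<b^2\ep_\nu^2/64\bigr)\to0 .
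\]
\end{lemma}

\begin{proof}
This is deferred to section~\ref{sec:proofs}.
\end{proof}

\subsection{Bias of the posterior}

\begin{theorem}[Posterior shrinkage]\label{thm:shrink}
Assume (\ref{eq:box}), with $\sqrt n\,r_n$ positive and non-decreasing and $\limsup\ep_n^2/r_n>0$. Along some sequence of sample sizes there are numbers $s_n\to0$, a constant $K$, and finitely-valued random functions $g_n\in\frac a4H$ with $\|g_n\|\leq Ks_n$ and $\max\|g_n\|_\infty\to0$, such that the following hold.
\begin{itemize}
\item[(i)] The ratio $s_n^2/r_n$ is bounded away from zero. It tends to infinity if $\ep_n^2/r_n$ is unbounded.
\item[(ii)] Uniformly over $t\in t_*+T_{a/2}$,
\[
  P_t\bigl(|\tth-\tht_0|\leq r_n,\ \|\teta-\eta_0\|_n>Ks_n\bigr)\to0 .
\]
\item[(iii)] Fix $(\tht_0,x,m)$ and let $t$ be $(\tht_0,x+g_n,m)$ or $(\tht_0,x+g_n,m+g_n)$. If all values of $t$ lie in $t_*+T_{a/2}$ for large $n$, then
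\[
  \E\,P_t\bigl(|\tth-\tht_0|\leq r_n,\ \ip{g_n}{\eta_0-\teta}_n<s_n^2\bigr)\to0,
\]
where $\E$ averages over $g_n$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\ep_n^2/r_n$ is unbounded, let $\nu$ run through the indices at which it exceeds all its earlier values. Otherwise, let $\nu$ run through a sequence along which it tends to its upper limit. In both cases $\ep_\nu^2/r_\nu$ is bounded away from zero, so $\nu\ep_\nu^2\to\infty$. Also $\ep_n^2/r_n\leq2\ep_\nu^2/r_\nu$ for $n=\lfloor q\nu\rfloor$ and large $\nu$. Monotonicity of $\sqrt n\,r_n$ then gives (\ref{eq:regular}).

For any fixed $q$, the number $\rho=2q^{-1/4}\ep_\nu$ eventually satisfies $\rho>\ep_n$ and $\rho^2/r_n\geq2\ep_\nu^2/r_\nu$. Furthermore $n^{-1/2}\leq r_n/r_1$. So theorem~\ref{thm:nuisance} applies with $\rho_n=K'\rho$, for a constant $K'\geq1$ that does not depend on $q$. Now choose $q$ by lemma~\ref{lem:follow}, for the constants $K_1K'$ and $b=a/8$. Thin the sequence so that different $\nu$ give different $n$, and put $g_n=b\xi_\nu$ and $s_n=b\ep_\nu/8$. Since $s_n$ is a fixed multiple of $\rho$, assertions (i) and (ii) follow. Assertion (iii) follows from theorem~\ref{thm:nuisance} and lemma~\ref{lem:follow}, applied to the posterior draw.
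\end{proof}

Shrinkage of order $n^{-1/2}$ may leave the rate intact, but it is incompatible with the normal limit.

\begin{lemma}\label{lem:critical}
In theorem~\ref{thm:shrink}, let $r_n=Mn^{-1/2}$ with $M\geq2$. There is a constant $\gamma_0>0$ such that, along the sequence of that theorem,
\[
  \liminf\,\E\bigl(\TV_n(t)+\TV_n(t')\bigr)\geq\gamma_0
\]
whenever $t=(\tht_0,x+g_n,m)$ and $t'=(\tht_0,x+g_n,m+g_n)$ both satisfy the condition in (iii).
\end{lemma}

\begin{proof}
By (i), $\sqrt n\,s_n^2\geq2\sigma$ for some $\sigma>0$. Generate both samples from the same $(V_i,W_i,e_i)$, so that they share $\Delta_n$. Call their posteriors $\Pi$ and $\Pi'$. With $h=\sqrt n(\tht-\tht_0)$, the log-likelihoods differ by
\[
  \Lambda=h\sqrt n\,\ip{g_n}{\eta_0-\eta}_n+h\sqrt n\,\ip{g_n}e_n-h^2\ip{g_n}U_n-\tfrac12h^2\|g_n\|_n^2 .
\]
The last three terms are $o_P(1)$, uniformly in $|h|\leq2$. Define
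\[
  G_\pm=\bigl\{(\tht,\eta):\pm h\in[1,2],\ \ip{g_n}{\eta_0-\eta}_n\geq s_n^2\bigr\}.
\]
With probability tending to one, $\Lambda\geq\sigma$ on $G_+$ and $\Lambda\leq-\sigma$ on $G_-$. Since $d\Pi'/d\Pi\propto e^\Lambda$, it follows that
\[
  \Pi'(G_+)\,\Pi(G_-)\geq e^{2\sigma}\,\Pi(G_+)\,\Pi'(G_-).
\]
Let $p_\pm=N_{\Delta_n,1}(\pm[1,2])$, and let $D$ be the sum of the two distances in (\ref{eq:bvm}). By (iii), each of the two products is within $D+o_P(1)$ of $p_+p_-$. Hence $D\geq p_+p_-\tanh\sigma-o_P(1)$. The law of $\Delta_n$ does not depend on $t$ and tends to $N_{0,1}$, so we may take $\gamma_0=\tanh\sigma\cdot\lim\E\,p_+p_->0$.
\end{proof}

\subsection{Application in examples}\label{sub:extwo}

\begin{example}[Integrated Brownian motion, cont.]
This prior shrinks on the larger scale $\rho_n=n^{-\alpha/(2k+2)}$. We show this by comparing prior masses, as in Castillo (2008) \cite{Castillo08}. Let $\phi\neq0$ be smooth with compact support in $(0,1)$, extended periodically. Put
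\[
  \psi_n(v)=c_0J^{-\alpha}\phi^{(k+1)}(Jv),\qquad J=\lceil Ln^{1/(2k+2)}\rceil,
\]
where $c_0>0$ is so small that $\psi_n\in H$ for all $J$. Then $Q\psi_n=0$ and $\|\psi_n\|\asymp\|\psi_n\|_\infty\asymp J^{-\alpha}$. Integration by parts shows that, under $\Pi^k$, the variable $\ip{\psi_n}\eta$ is centred normal with variance $c_0^2J^{-2\alpha-2k-2}\|\phi\|^2$.

Given a box $t_*+T_a\subset T_c$, let $g_n=\pm\frac a2\psi_n$, with the sign chosen so that $\ip{g_n}{\eta_*}\geq0$. Let $t=(\tht_*,\eta_*+g_n,m_*)$. For a constant $c_1>0$ that does not depend on $L$,
\[
  \Pi^k_{\alpha,B}\bigl(\ip{g_n}\eta>\tfrac14\|g_n\|^2\bigr)\lesssim\exp\bigl(-c_1L^{2k+2-2\alpha}\,n\rho_n^2\bigr).
\]
Fix $L$ large. By lemma~\ref{lem:mass}(i), $\ip{g_n}{\eta_0-\teta}\geq\frac34\|g_n\|^2$ with probability tending to one.

If $\|\eta-\eta_0\|\leq L'\rho_n$, the function $g_n(\eta_0-\eta)$ has uniform norm $O(\rho_n)$ and second moment $O(\rho_n^4)$. By Bernstein's inequality, its empirical mean deviates from its expectation by more than $\frac14\|g_n\|^2$ with probability at most $2e^{-c_2n\rho_n}$, for some $c_2>0$. Since $n\rho_n^2=o(n\rho_n)$, a second use of lemma~\ref{lem:mass} gives
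\begin{equation}\label{eq:ibm}
  P_t\bigl(\ip{g_n}{\eta_0-\teta}_n\geq\tfrac12\|g_n\|^2\bigr)\to1,\qquad\|g_n\|\asymp\|g_n\|_\infty\asymp\rho_n .
\end{equation}
\end{example}

\section{Priors with small bias}\label{sec:priors}

A prior has small bias if it tolerates translation in the least-favourable direction \cite{Castillo12a,CR15}. Here that direction can be any element of $H$, and the prior has to stay inside $H$. We decompose $m$ along a chain of nets and let the prior take discrete steps along every possible link. A penalty on the gauge keeps the posterior away from the boundary of $H$.

\subsection{Construction}

Assume that $\log N(\ep)\leq C_0\ep^{-p}$ for $\ep\leq1$, where $p>0$. Fix $c<1$ and put $\gamma=(1-c)/4$. In this section constants may depend on $H$, $p$ and $c$. Let $\rho_n=n^{-1/(2+p)}$, and let $j_1$ be the least integer with $2^{-j_1}\leq\rho_n$.

Choose $2^{-j}$-nets $S_j\subset H$ with $\log|S_j|\lesssim2^{jp}$. Choose $j_0=j_0(n)\leq j_1$, tending to infinity, such that $E=\mathrm{span}\,S_{j_0}$ has dimension $O(n\rho_n^2)$. Any $j_0$ that grows slowly enough will do. For $j_0<j\leq j_1$, define the links, step sizes and costs
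\begin{gather*}
  F_j=\{s-s':s\in S_j,\ s'\in S_{j-1},\ \|s-s'\|\leq3\cdot2^{-j}\},\\
  \sigma_j=\tfrac12\gamma\,2^{(j-j_1)(1+p/2)},\qquad D_j=C_22^{jp},
\end{gather*}
with $C_2$ so large that $D_j\geq\log|F_j|+j$. Note that $\sigma_j\asymp n^{-1/2}2^{j(1+p/2)}$, and that $\|\sigma_jz\|_H\leq2\sigma_j\leq\gamma$ for $z\in F_j$. Write
\[
  \eta=v+s+\sum_{j_0<j\leq j_1}\sum_{z\in F_j}u_{j,z}\,\sigma_jz,\qquad v\in E,\quad s\in cS_{j_1},\quad u_{j,z}\in\mathbb Z .
\]
Let $\Pi_n$ be the law of $(\tht,\eta)$ when $(\tht,v,s,u)$ has density proportional to
\begin{equation}\label{eq:prior}
  1\{|\tht|\leq2\}\;1\{\eta\in H\}\,\exp\Bigl(-\lambda\|\eta\|_H-\sum_{j,z}D_j|u_{j,z}|\Bigr),\qquad\lambda=Ln\rho_n^2,
\end{equation}
with respect to Lebesgue measure in $(\tht,v)$ and counting measure in $(s,u)$. This is a product prior on $[-2,2]\times H$.

\begin{theorem}\label{thm:chain}
Let $L$ be a large constant, and put
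\[
  \beta_n=n^{-1/2}\sum_{j_0<j\leq j_1}2^{j(p/2-1)}+(j_1-j_0+1)\,\rho_n^2 .
\]
Then $\tth-\tht_0=O_{P_t}(n^{-1/2}+\beta_n)$, uniformly over $t\in T_c$. If $\sqrt n\,\beta_n\to0$, then $\sup_{t\in T_c}\TV_n(t)\to0$.
\end{theorem}

\begin{proof}
We argue along an arbitrary sequence of truths in $T_c$.

\emph{Step 1: prior mass.} Let $d=\dim E$ and $G=\{v\in E\cap H:\|v\|\leq\rho_n\}$. The set $E\cap H$ is covered by $N(\rho_n)$ translates of $2G$. For fixed $(s,u)$, the set of $v$ with $\eta\in H$ lies in a translate of $2(E\cap H)$. Also
\[
  \sum_ue^{-\sum D_j|u_{j,z}|}\leq\prod_j(1+4e^{-D_j})^{|F_j|}\leq e^4 .
\]
So for $\lambda=0$ the total mass of (\ref{eq:prior}) is $O\bigl(|S_{j_1}|\,4^dN(\rho_n)\,\vol(G)\bigr)$.

Now take $u=0$, a point $s$ within $\rho_n$ of $\eta_0$, any $v\in\gamma G$, and $|\tht-\tht_0|\leq\rho_n$. For $\lambda=0$ these parameters have mass $2\rho_n\gamma^d\vol(G)$. They lie in the set $A_n$ of lemma~\ref{lem:mass} and have $\|\eta\|_H\leq c+\gamma$. Restoring the penalty, we find a constant $C_3$, independent of $L$, such that
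\[
  \Pi_n(A_n)\geq e^{-C_3n\rho_n^2-\lambda},\qquad
  \Pi_n(\|\eta\|_H>c+2\gamma)\leq e^{C_3n\rho_n^2-\gamma\lambda}\,\Pi_n(A_n).
\]
Take $L\geq(C_1+C_3)/\gamma$. By lemma~\ref{lem:mass}, with probability tending to one,
\begin{equation}\label{eq:good}
  \|\teta\|_H\leq1-2\gamma,\qquad|\tth-\tht_0|+\|\teta-\eta_0\|_n\lesssim\rho_n,\qquad|\ip W{\teta-\eta_0}_n|\lesssim\rho_n^2 .
\end{equation}

\emph{Step 2: approximate score equations.} Let $Z=Y-\tht U-\eta$, with value $\tilde Z$ at the posterior draw, and let $\Omega=\{|\tht|\leq3/2,\ \|\eta\|_H\leq1-2\gamma\}$. Consider a translation of $(\tht,v,u)$ that adds $\sigma z$ to $\tht U+\eta$. Suppose that on $\Omega$ this translation and its inverse lower the density (\ref{eq:prior}) by a factor of at most $e^D$. Translation invariance of the dominating measure gives
\[
  \int_\Omega\exp\bigl(\pm n\sigma\ip zZ_n-\tfrac12n\sigma^2\|z\|_n^2\bigr)\,d\Pi_n(\,\cdot\,|X_1,\ldots,X_n)\leq e^D .
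\]
So on $\Omega$, outside a set of posterior mass $2e^{-x}$,
\begin{equation}\label{eq:shift}
  |\ip zZ_n|\leq\frac{D+x}{n\sigma}+\frac\sigma2\|z\|_n^2 .
\end{equation}

Choose $m_j\in S_j$ within $2^{-j}$ of $m$, so that $z_j=m_j-m_{j-1}\in F_j$. By Chebyshev's inequality, $\|z_j\|_n^2\leq10\cdot4^{-j}$ for all $j_0<j\leq j_1$, except with probability $O(4^{j_1}/n)=o(1)$. Apply (\ref{eq:shift}) to a unit change of $u_{j,z_j}$, with $\sigma=\sigma_j$, $D=D_j+2\lambda\sigma_j$ and $x=D_j$. This gives
\[
  |\ip{z_j}{\tilde Z}_n|\lesssim n^{-1/2}2^{j(p/2-1)}+\rho_n^2
\]
for all these $j$, except with probability $2\sum_{j>j_0}e^{-j}+o(1)=o(1)$. For the end of the chain, $\|m-m_{j_1}\|_n=O_P(\rho_n)$ and $\ip{m-m_{j_1}}e_n=O_P(\rho_n/\sqrt n)$. With (\ref{eq:good}), it follows that $\ip{m-m_{j_1}}{\tilde Z}_n=O_P(\rho_n^2)$. Summing, we get $\ip{m-m_{j_0}}{\tilde Z}_n=O_P(\beta_n)$.

Put $\bar U=U-m_{j_0}=W+m-m_{j_0}$. Using (\ref{eq:good}) and $\ip WU_n=1+O_P(n^{-1/2})$, we conclude that
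\begin{equation}\label{eq:linear}
  \ip{\bar U}{\tilde Z}_n=n^{-1/2}\Delta_n-(\tth-\tht_0)+O_P(\beta_n).
\end{equation}
The translation $(\tht,v)\mapsto(\tht+\sigma,v-\sigma m_{j_0})$ adds $\sigma\bar U$ to $\tht U+\eta$. Inequality (\ref{eq:shift}) with $\sigma=n^{-1/2}$ and $D=\lambda\sigma$ shows that the left side of (\ref{eq:linear}) is $O_P(n^{-1/2}+\rho_n^2)$. This proves the rate.

\emph{Step 3: normality.} Suppose that $\sqrt n\,\beta_n\to0$. Then $\lambda/\sqrt n\to0$ and $\tilde h=\sqrt n(\tth-\tht_0)=O_P(1)$. Condition the posterior on the values that $v+(\tht-\tht_0)m_{j_0}$, $s$ and $u$ take at the draw. The conditional density of $h=\sqrt n(\tht-\tht_0)$ is proportional to
\[
  w(h)\exp\bigl((h-\tilde h)\sqrt n\,\ip{\bar U}{\tilde Z}_n-\tfrac12(h-\tilde h)^2\|\bar U\|_n^2\bigr),
\]
where $w(h)$ is the ratio of the prior densities at $h$ and $\tilde h$. We have $w(h)\leq e^{\lambda|h-\tilde h|/\sqrt n}$ for all $h$. If the draw is in $\Omega$, then also $w(h)\geq e^{-\lambda|h-\tilde h|/\sqrt n}$ for $|h-\tilde h|\leq\gamma\sqrt n$. Since $j_0\to\infty$, $\|\bar U\|_n\to1$ in probability. By (\ref{eq:linear}), $\sqrt n\,\ip{\bar U}{\tilde Z}_n=\Delta_n-\tilde h+o_P(1)$, which is bounded in probability.

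Dominated convergence now shows that the conditional law is within $o_P(1)$ of $N_{\Delta_n,1}$ in total variation. The marginal posterior is the average of these conditional laws, so $\TV_n(t)\to0$.
\end{proof}

\subsection{Application in examples}\label{sub:exthree}

\begin{example}[H\"older balls, cont.]
By subsection~\ref{sub:exone}, the elements of $H$ that are piecewise linear on a grid of $O(2^{j/\alpha})$ points form a $2^{-j-1}$-net. Let $S_j$ be a maximal $2^{-j-1}$-separated subset of them. Then $S_j$ is a $2^{-j}$-net, and both $\log|S_j|$ and $\dim\mathrm{span}\,S_j$ are $O(2^{jp})$ with $p=1/\alpha$. So we may take $j_0=j_1$, which gives $\beta_n=n^{-2\alpha/(2\alpha+1)}$.
\end{example}

\section{Main results}\label{sec:main}

We recall the standing assumptions.
\begin{itemize}
\item[(i)] \emph{Model.} The observations follow (\ref{eq:model}). The law $Q$ has full support on the compact metric space $\mathcal V$, and $H\subset C(\mathcal V)$ is compact, convex and symmetric.
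\item[(ii)] \emph{Priors.} Each $\Pi_n$ is a Borel probability measure on $\RR\times H$. It may depend on $n$, $Q$ and $H$, but not on the data or on $m$.
\end{itemize}

\subsection{Main theorems}

In the lower bounds $c$ may be arbitrarily small. The obstruction therefore does not come from the boundary of $H$, and enlarging the support of the prior by a constant factor does not remove it.

\begin{theorem}[Lower bound for the marginal rate]\label{thm:lower}
Let $0<c\leq1$. Suppose that $\sqrt n\,r_n$ is positive and non-decreasing and that $\ep_n^2/r_n$ is unbounded. Then, for every sequence of priors on $\RR\times H$, the marginal posterior misses the rate $r_n$ on a residual subset of $T_c$.
\end{theorem}

\begin{proof}
Suppose not. After multiplying $r_n$ by a constant, we have (\ref{eq:box}) by lemma~\ref{lem:baire}. Take $s_n$ and $g_n$ from theorem~\ref{thm:shrink}, and put $\delta=s_n\sqrt{r_n}$. Since $s_n^2/r_n\to\infty$, we have $r_n=o(\delta)$, $\delta=o(s_n^2)$ and $n\delta^2\to\infty$. For large $n$, the points
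\[
  t=(\tht_*,\eta_*+g_n,m_*),\qquad t'=(\tht_*+\delta,\ \eta_*+g_n-\delta m_*,\ m_*-g_n)
\]
lie in $t_*+T_{a/2}$. Given $g_n$, apply lemma~\ref{lem:score} with $g=-g_n$. Use part (iii) of theorem~\ref{thm:shrink} at $t$ and part (ii) at $t'$. With probability at least $2\kappa-o(1)$,
\[
  s_n^2\leq\ip{g_n}{\eta_0-\teta}_n\leq C\delta+\frac{2r_n}\delta\,\|g_n\|_n\,Ks_n .
\]
Since $\|g_n\|_n=O_P(s_n)$, the right side is $o_P(s_n^2)$. This is a contradiction.
\end{proof}

The hypothesis of the next corollary is condition (iv) of the rate-free theorem in \cite{Kleijn13}, subsection~7.1.

\begin{corollary}\label{cor:quarter}
If the marginal posterior contracts at rate $n^{-1/2}$ at every $t\in T_c$, then $\ep_n=O(n^{-1/4})$. Moreover, $\|\teta-\eta_0\|_n=O_{P_t}(n^{-1/4})$ at every $t$ in some box.
\end{corollary}

\begin{proof}
The first assertion is theorem~\ref{thm:lower}. Lemma~\ref{lem:baire} gives one box on which (\ref{eq:box}) holds with $r_n=Mn^{-1/2}$ for all large $M$. Apply theorem~\ref{thm:nuisance} with $\rho_n$ a large multiple of $n^{-1/4}$. For $t\in t_*+T_{a/2}$ and some constant $K_M$,
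\[
  \limsup P_t\bigl(\|\teta-\eta_0\|_n>K_Mn^{-1/4}\bigr)\leq\limsup P_t\bigl(|\tth-\tht_0|>Mn^{-1/2}\bigr).
\]
The right side tends to zero as $M\to\infty$.
\end{proof}

\begin{theorem}[Necessary entropy condition]\label{thm:uniform}
Let $0<c\leq1$. If some sequence of priors on $\RR\times H$ satisfies $\sup_{t\in T_c}\TV_n(t)\to0$, then $\ep_n=o(n^{-1/4})$. Equivalently, $\log N(\ep)=o(\ep^{-2})$ as $\ep\to0$.
\end{theorem}

\begin{proof}
Chebyshev's inequality gives $P_t(|\tth-\tht_0|\leq3n^{-1/2})\geq7/9-\TV_n(t)$. So (\ref{eq:box}) holds with $t_*=0$ and $a=c$. If $\limsup\sqrt n\,\ep_n^2>0$, lemma~\ref{lem:critical} with $(\tht_0,x,m)=0$ contradicts the hypothesis.
\end{proof}

Both theorems extend to priors on $\RR\times C(\mathcal V)$ that satisfy $\sup_{t\in T_c}P_t(\|\teta-\eta_0\|_n>K\ep_n)\to0$ for some $K$. This hypothesis replaces theorem~\ref{thm:nuisance}, and lemma~\ref{lem:score} uses the support only to bound the empirical norms of the two draws. So a prior that leaves the model can escape the bounds only by giving up the rate $\ep_n$ for the nuisance.

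\begin{theorem}[Attainability]\label{thm:upper}
Let $0<c<1$ and suppose that $\log N(\ep)=O(\ep^{-p})$ for some $p>0$. There are product priors $\Pi_n$ on $[-2,2]\times H$, depending on $n$ and $c$, with the following properties.
\begin{itemize}
\item[(i)] If $p<2$, then $\sup_{t\in T_c}\TV_n(t)\to0$.
\item[(ii)] If $p\geq2$, the marginal posterior contracts at rate $n^{-2/(2+p)}\log n$, uniformly over $T_c$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply theorem~\ref{thm:chain}, noting that $j_1\lesssim\log n$. For $p<2$,
\[
  \sqrt n\,\beta_n\lesssim2^{j_0(p/2-1)}+\sqrt n\,\rho_n^2\log n\to0 .
\]
For $p\geq2$, we have $n^{-1/2}2^{j(p/2-1)}\lesssim\rho_n^2$ for all $j\leq j_1$, so $\beta_n\lesssim\rho_n^2\log n$.
\end{proof}

For classes with $\log N(\ep)\asymp\ep^{-p}$, a uniform Bernstein--von~Mises limit is thus attainable if and only if $p<2$. We do not know whether $\log N(\ep)=o(\ep^{-2})$ alone is sufficient, or whether the logarithm in (ii) can always be removed.

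\subsection{H\"older balls}

\begin{corollary}\label{cor:holder}
Let $H$ be the H\"older ball (\ref{eq:holder}), let $Q$ be uniform and let $0<c<1$. Consider sequences of priors on $\RR\times H$.
\begin{itemize}
\item[(i)] For $1/2<\alpha\leq1$, some sequence gives (\ref{eq:bvm}) uniformly over $T_c$.
\item[(ii)] For $\alpha=1/2$, some sequence gives the marginal rate $n^{-1/2}$ uniformly over $T_c$, but no sequence gives (\ref{eq:bvm}) at every $t\in T_c$.
\item[(iii)] For $\alpha<1/2$, some sequence gives the marginal rate $n^{-2\alpha/(2\alpha+1)}$ uniformly over $T_c$. For any sequence, each rate $r_n=o(n^{-2\alpha/(2\alpha+1)})$ is missed on a residual subset of $T_c$.
\end{itemize}
\end{corollary}

\begin{proof}
The existence statements follow from theorem~\ref{thm:chain} and subsection~\ref{sub:exthree}. For the lower bound in (iii), replace $r_n$ by $n^{-1/2}\max_{j\leq n}\sqrt j\,r_j\geq r_n$. This is still $o(n^{-2\alpha/(2\alpha+1)})$, so theorem~\ref{thm:lower} applies.

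For (ii), suppose that $\TV_n(t)\to0$ at every $t\in T_c$. Lemma~\ref{lem:baire} gives (\ref{eq:box}) with $r_n=Mn^{-1/2}$. Since $\ep_n\asymp n^{-1/4}$, lemma~\ref{lem:critical} provides $g_n$ and $\gamma_0$. Each $\TV_n$ is continuous in $t$. By Baire's theorem there is a non-empty, relatively open $O\subset t_*+T_{a/2}$ on which $\TV_n\leq\gamma_0/3$ for all large $n$.

By interpolation and rescaling, $O$ contains a point
\[
  (\tht_0,x,m)=t_*+\tfrac a2(\tht_1,h_1,h_2)
\]
with $h_1,h_2$ Lipschitz and $\|h_i\|_H<1$. We claim that $h_i+f\in H$ for every $f\in\frac12H$ of small enough uniform norm. Over distances below some $\delta_0>0$, the H\"older quotients of $h_i$ and $f$ are both at most $B/2$. Over longer distances, the quotient of $h_i+f$ is at most $B\|h_i\|_H+2\|f\|_\infty\delta_0^{-1/2}$, which is below $B$ for small $\|f\|_\infty$. The bound on the uniform norm is immediate.

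Taking $f=2g_n/a$, we see that $(\tht_0,x+g_n,m)$ and $(\tht_0,x+g_n,m+g_n)$ lie in $O$ for large $n$. This contradicts lemma~\ref{lem:critical}.
\end{proof}

For $1/4<\alpha\leq1/2$ the obstruction is specific to posteriors. Least squares over step functions with $J$ equal bins, where $n^{1/(4\alpha)}\ll J\ll n$, has bias $O(J^{-2\alpha})=o(n^{-1/2})$ and is efficient \cite{DN94}. It fits far more coefficients than estimation of $\eta$ calls for, and its fitted function does not lie in $H$.

\subsection{Conditioned integrated Brownian motion}

\begin{theorem}\label{thm:ibm}
Let $H$ be the ball (\ref{eq:holder}) with $1/2<\alpha<1$, let $Q$ be uniform, and let $k\geq1$ and $0<c<1$. Give $\tht$ the uniform prior on $(-2,2)$ and, independently, give $\eta$ the prior $\Pi^k_{\alpha,B}$. Then each rate with $n^{-1/2}\leq r_n=o(n^{-\alpha/(k+1)})$ is missed on a residual subset of $T_c^0$. In particular, this applies to $r_n=n^{-1/2}$.
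\end{theorem}

\begin{proof}
Suppose not. After multiplying $r_n$ by a constant, lemma~\ref{lem:baire} gives (\ref{eq:box}) on $t_*+T_a^0$. Take $t$, $g_n$ and $\rho_n$ from subsection~\ref{sub:extwo}. Apply lemma~\ref{lem:score} with $g=-g_n$ and $\delta=\rho_n\sqrt{r_n}$. Since $Qg_n=0$, both $t$ and $t'$ lie in $t_*+T_a^0$ for large $n$. By lemma~\ref{lem:mass}(ii) at $t'$, the right side of (\ref{eq:score}) is $o_P(\rho_n^2)$. As (\ref{eq:score}) holds with probability at least $2\kappa-o(1)$, this contradicts (\ref{eq:ibm}). The last assertion holds because $\alpha/(k+1)<1/2$.
\end{proof}

The argument is unchanged if the ball is open, or is defined by the sum of the uniform norm and the H\"older seminorm. In \cite{Kleijn13} the covariate is centred and has unit variance. On $T_c^0$ it is already centred. Dividing it by $(1+\|m\|^2)^{1/2}$ keeps its conditional mean in $H$ and keeps the prior for the rescaled coefficient thick. For $1/2<\alpha<1$, the integers $k>\alpha-1/2$ admitted there are exactly those with $k\geq1$.

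Theorem~\ref{thm:ibm} is therefore a counterexample to the theorem and corollary of subsection~7.2 of \cite{Kleijn13}, which come from section~7 of \cite{BK12}. The step that fails is the proof of the first marginal-rate lemma in subsection~6.2 of \cite{Kleijn13}. It integrates over the shifted nuisance $\zeta=\eta-\eta_0+(\tht-\tht_0)m$ as if its prior did not depend on $\tht$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of lemma~\ref{lem:cells}]
Fix $j$, and write $u=h_j-x$ and $d=d_j$. For $\lambda=\pm\rho/(d+\rho)$, boundedness of $u$ gives
\[
  \E\,e^{\lambda n\ip eu_n}\leq e^{Cn\lambda^2d^2},\qquad
  \E\,e^{\lambda n(\|u\|_n^2-d^2)}\leq e^{Cn\lambda^2d^2}.
\]
Since $\lambda^2d^2\leq\rho^2$, Markov's inequality gives (\ref{eq:centre}), with $C$ in place of $A$, except with probability $4e^{-2n\rho^2}$. On that event,
\[
  |\log L_x(h_j)+nd^2/2|\leq Cn\rho(d+\rho),\qquad\|u\|_n\leq C(d+\rho).
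\]

We may assume that $\mu(H_j)>0$. For $\eta\in H_j$, put $v=\eta-h_j$ and $M(\eta)=L_x(\eta)/L_x(h_j)$. Then $\log M(\eta)=n\ip ev_n-\frac n2\|v\|_n^2-n\ip uv_n$. Integrating over the errors first,
\[
  \E\,e^{n\|v\|_n^2}M(\eta)=\bigl(Qe^{v^2-uv}\bigr)^n,\qquad\E\,M(\eta)^{-1}=\bigl(Qe^{v^2+uv}\bigr)^n .
\]
Both are at most $e^{Cn\rho(d+\rho)}$, because $u$ and $v$ are bounded and $\|v\|\leq\rho$. Let $\mu_j$ be $\mu$ conditioned on $H_j$. By Fubini's theorem and the inequalities of Markov and Jensen, except with probability $2e^{-2n\rho^2}$,
\[
  \int e^{n\|v\|_n^2}M\,d\mu_j\leq e^{Cn\rho(d+\rho)},\qquad
  \int M\,d\mu_j\geq\Bigl(\int M^{-1}d\mu_j\Bigr)^{-1}\geq e^{-Cn\rho(d+\rho)} .
\]
Since $\rho\|\eta-x\|_n\leq\rho\|u\|_n+\rho^2+\|v\|_n^2$, we obtain (\ref{eq:celllow}) and (\ref{eq:cellup}) for a large enough $A$. A union bound over the cells completes the proof.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:mass}]
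The log-likelihood ratio of one observation is $ef-f^2/2$, with $f=(\tht-\tht_0)U+(\eta-\eta_0)(V)$. On $A_n$ its mean is at least $-C\rho_n^2$ and its second moment is at most $C\rho_n^2$. The inequalities of Jensen and Chebyshev give
\[
  \int e^{\ell_n(\tht,\eta)-\ell_n(\tht_0,\eta_0)}\,d\Pi_n\geq e^{-(C+1)n\rho_n^2}\,\Pi_n(A_n),
\]
except with probability $C/(n\rho_n^2)$. For fixed $m$, the law of $(V,W)$ does not depend on $(\tht,\eta)$. So the same integral, restricted to the parameters for which $E_n(\tht,\eta)$ occurs, has expectation $\int\Pr(E_n(\tht,\eta))\,d\Pi_n$. This proves (i) with $C_1=C+2$.

For (ii), put $\tau=\tht-\tht'$ and $u=\tau m+\eta-\eta'$. The Hellinger affinity of the laws of $X$ under $(\tht,\eta,m)$ and $(\tht',\eta',m)$ is
\[
  (1+\tau^2/4)^{-1/2}\,Q\exp\bigl(-u^2/(8+2\tau^2)\bigr).
\]
Hence, on $[-2,2]\times H$, the Hellinger distance is equivalent to $|\tht-\tht'|+\|\eta-\eta'\|$. The model is therefore covered by $e^{O(n\rho_n^2)}$ Hellinger balls of radius $O(\rho_n)$.

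By the theorem of Le~Cam and Birg\'e (\cite{GGV00}, section~7), a law can be tested against the Hellinger ball of radius $s/2$ about a law at distance $s$ with both error probabilities at most $e^{-ns^2/8}$. Take the maximum of these tests over the balls that are far from the truth. For $L'$ large, the resulting test has size $o(1)$. Its error of the second kind is at most $e^{-(L+C_1)n\rho_n^2}$ wherever $|\tht-\tht_0|+\|\eta-\eta_0\|>L'\rho_n$. The argument used for (i) shows that this set has vanishing posterior mass.

Finally, apply (i) to the events
\[
  \bigl\{\|\eta-\eta_0\|_n^2>2\|\eta-\eta_0\|^2+K\rho_n^2\bigr\},\qquad
  \bigl\{|\ip W{\eta-\eta_0}_n|>K\rho_n\|\eta-\eta_0\|_n\bigr\}.
\]
The first has probability at most $e^{-Kn\rho_n^2/(4B^2)}$, by (\ref{eq:norms}). The second has probability at most $2e^{-K^2n\rho_n^2/2}$. Take $K$ large and increase $L'$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:follow}]
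Write $\ep=\ep_\nu$, $\xi=\xi_\nu$ and $\omega=\max\|\xi\|_\infty$, and fix $q$. Given $\xi$, the variance of $\|\xi\|_n^2$ is at most $4B^2\|\xi\|^2/n$, and $n\ep^2\to\infty$. So $\ep^2/32\leq\|\xi\|_n^2\leq400\ep^2$ with probability tending to one. In that case the event in the lemma implies
\begin{equation}\label{eq:corr}
  \|\teta-x\|_n\leq(K+5)\rho,\qquad\ip\xi{\teta-x}_n\geq b\ep^2/64 .
\end{equation}

We first bound the probability of (\ref{eq:corr}) when the sample is generated under $(\tht_0,x,m)$, independently of $\xi$. Put $\beta=b\ep^2/(64(K+5)\rho)$. Then $\beta^2=c_1q^{1/2}\ep^2$, where $c_1>0$ depends only on $b$ and $K$. Given the design, the probability of (\ref{eq:corr}) is at most
\[
  \pi=\sup_{\|z\|_n\leq1}\Pr\bigl(\ip\xi z_n\geq\beta\bigm|V_1,\ldots,V_n\bigr).
\]
Let $J=\lceil8\cdot18^2\ep^2/\beta^2\rceil$, which does not depend on $\nu$. Let $S_0=0,S_1,\ldots,S_J$ be the partial sums of independent copies $\xi^1,\ldots,\xi^J$ of $\xi$. If $\ip{\xi^i}z_n\geq\beta$ for all $i$, then $\|S_J\|_n\geq J\beta$. Therefore
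\begin{equation}\label{eq:copies}
  (\E\pi)^J\leq\E\pi^J\leq\Pr\bigl(\|S_J\|_n\geq J\beta\bigr).
\end{equation}

Put $y=J\beta/2$. Let $I$ be the first index with $\|S_I\|\geq y$, or $I=J$ if there is none, and let $M=\sum_{i\leq I}\ip{S_{i-1}}{\xi^i}$. Successive conditioning in (\ref{eq:subg}) gives $\E\,e^{\lambda M}\leq\exp(1296\lambda^2Jy^2/\nu)$ for all $\lambda$. If $\|S_J\|\geq y$, then
\[
  2M=\|S_I\|^2-\sum_{i\leq I}\|\xi^i\|^2\geq y^2-18^2J\ep^2\geq y^2/2 .
\]
Optimizing over $\lambda$, we get $\Pr(\|S_J\|\geq y)\leq e^{-c_2J\nu\beta^2}$ for a universal $c_2>0$. Given a value of $S_J$ with $\|S_J\|<y$, inequality (\ref{eq:norms}) for $f=S_J/(J\omega)$ shows that $\|S_J\|_n\geq J\beta$ has probability at most $e^{-n\beta^2/(2\omega^2)}$. As $\omega\to0$, this is eventually below $e^{-c_2J\nu\beta^2}$. By (\ref{eq:copies}),
\[
  \E\pi\leq2\exp\bigl(-c_1c_2\,q^{1/2}\,\nu\ep^2\bigr).
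\]

It remains to change the measure. Given $V$, the pair $(U,Y-\tht_0U)$ is normal with identity covariance, and the perturbation moves its mean by $(0,g)$ or by $(g,g)$. So the likelihood ratio of the perturbed sample has second moment at most $(Qe^{2g^2})^n\leq e^{Cq\nu\ep^2}$. By the Cauchy--Schwarz inequality, the square of the actual probability of (\ref{eq:corr}) is at most
\[
  2\exp\bigl((Cq-c_1c_2\,q^{1/2})\,\nu\ep^2\bigr).
\]
The constants $C$, $c_1$ and $c_2$ do not depend on $q$. For small $q$, the bound therefore tends to zero.
\end{proof}

\end{document}
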